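# A Short Proof of a Facet Theorem for the Maximum Common Induced Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Piva and de Souza proved that their SeqClique-SeqIS inequalities define facets of the Maximum Common Induced Subgraph (**MCIS**) polytope whenever all the cliques and independent sets involved have at least two vertices. This note gives a self-contained proof that replaces their seven-case analysis with one observation: two disjoint nonempty subsets of $\{0,1\}$ must be $\{0\}$ and $\{1\}$. The same observation recovers their characterization of the unique mapping facets. It also yields a necessary and sufficient facet condition for SeqClique-SeqIS inequalities in which sets of size one are allowed.

**Keywords** Maximum Common Induced Subgraph · Polyhedral Combinatorics · Facets · Association Graph

## 1 Introduction

A natural measure of the similarity of two graphs is the size of the largest structure they share. Such measures are used, for instance, to compare molecules (Raymond and Willett, 2002). One version is the Maximum Common Induced Subgraph (**MCIS**) problem:

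> **Input:** graphs $G$ and $H$.
>
> **Goal:** find a graph with as many vertices as possible that is isomorphic to an induced subgraph of each.

The problem reduces to finding a largest set of pairwise compatible vertex assignments, as in (Levi, 1973) and (Barrow and Burstall, 1976). Its polytope was studied in (Piva and de Souza, 2012). The main theorem of that paper, its Proposition 5, combines a sequence of maximal cliques in $G$ with a sequence of maximal independent sets in $H$. It states that the resulting inequality defines a facet if all these sets have at least two vertices. The proof determines the coefficients of a hyperplane containing the face in seven cases, three of which split again according to the order of two indices.

That is the only earlier proof I know. Proofs for some variants are deferred there to a companion report (Piva and de Souza, 2011), whose full text I have not consulted.

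This note proves the same theorem by examining, for each variable, a single step of the two sequences. The passage from combinatorics to facets is the classical clique argument of (Padberg, 1973), which is reproved here. The complete proof of the main theorem consists of Propositions 1, 2, 4 and 5 below. Proposition 3 reproves the other facet theorem established in (Piva and de Souza, 2012), and Proposition 6 settles what happens without the size assumption.

Section 2 fixes the terminology and Section 3 describes the model. Section 4 contains the proofs. Section 5 compares them with earlier work through the Maximum Clique problem, and Section 6 concludes.

## 2 Basic definitions

*Graph Theory.* Graphs are finite and simple, and $G$ and $H$ each have at least one vertex. For distinct vertices $k,i$ of $G$, put $a_G(k,i)=1$ if they are adjacent and $a_G(k,i)=0$ otherwise. Define $a_H$ likewise. A vertex $k$ is *complete* to a set $X$ if it is adjacent to every vertex of $X\setminus\{k\}$, and *anticomplete* to $X$ if it is adjacent to none. In both notions $k$ may belong to $X$. Independent set is abbreviated to *IS*, and *maximal* refers to inclusion.

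*Linear Algebra.* Let $W=V(G)\times V(H)$. Its elements are called *pairs*. The unit vector of $\mathbb R^W$ indexed by a pair $p$ is $e_p$. For $S\subseteq W$, write $y(S)=\sum_{p\in S}y_p$.

*Integer Programming.* An inequality is *valid* for a polytope if it holds on the whole polytope. A valid inequality *defines a facet* if the points of the polytope attaining equality form a set of dimension one less than that of the polytope.

## 3 Integer Programming Model for the MCIS

Let the binary variable $y_{ij}$ indicate that $i\in V(G)$ is mapped to $j\in V(H)$. The model of (Piva and de Souza, 2012), which they base on a formulation by Manić, maximizes $y(W)$ over the set $P$ of vectors $y\in\{0,1\}^W$ satisfying

$$y(V(G)\times\{j\})\le 1\qquad\text{for all } j\in V(H),\tag{1}$$

$$y(\{i\}\times V(H))\le 1\qquad\text{for all } i\in V(G),\tag{2}$$

$$y(\{i,k\}\times\{j,l\})\le 1\qquad\text{whenever } i\ne k,\ j\ne l,\ a_G(k,i)\ne a_H(l,j).\tag{3}$$

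The **MCIS** polytope is $\operatorname{conv}(P)$.

Call pairs $(k,l)$ and $(i,j)$ *compatible* if $k\ne i$, $l\ne j$ and $a_G(k,i)=a_H(l,j)$. Otherwise they *conflict*. In particular, every pair conflicts with itself. Two distinct pairs occur together in one of the constraints (1)–(3) exactly when they conflict. Thus $P$ consists of the characteristic vectors of the sets whose distinct members are compatible.

For $S\subseteq W$, define

$$S^\perp=\{q\in W:\ q\text{ conflicts with every member of }S\}.$$

## 4 Facets of the MCIS Polytope

Two general facts are needed. The first is Padberg's criterion in the present notation.

**Proposition 1** *Let $\emptyset\ne S\subseteq S^\perp$. Then $y(S)\le 1$ is valid for $\operatorname{conv}(P)$, and it defines a facet if and only if $S^\perp=S$.*

*Proof* A feasible solution uses at most one member of $S$, which gives validity. Since $P$ contains $0$ and every $e_p$, the polytope has dimension $|W|$.

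Suppose $S^\perp=S$. Then each $q\notin S$ is compatible with some $p(q)\in S$. The $|W|$ vectors

$$e_p\quad(p\in S),\qquad e_q+e_{p(q)}\quad(q\notin S)$$

belong to $P$ and lie on the hyperplane $y(S)=1$. They span $\mathbb R^W$, so they are linearly independent and the face has dimension $|W|-1$.

If instead some $q\notin S$ belongs to $S^\perp$, then the face satisfies both $y(S)=1$ and $y_q=0$. Its dimension is then at most $|W|-2$. $\square$

The second fact is the one that removes the case analysis.

**Proposition 2** *Let $X\subseteq V(G)$, $Y\subseteq V(H)$ and $(k,l)\in W$, with $X\setminus\{k\}$ and $Y\setminus\{l\}$ nonempty. Then $(k,l)\in(X\times Y)^\perp$ if and only if*

*(a) $k$ is complete to $X$ and $l$ is anticomplete to $Y$, or*

*(b) $k$ is anticomplete to $X$ and $l$ is complete to $Y$.*

*Proof* Pairs sharing a coordinate always conflict. Hence $(k,l)\in(X\times Y)^\perp$ exactly when

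$$\{a_G(k,i): i\in X\setminus\{k\}\}\quad\text{and}\quad\{a_H(l,j): j\in Y\setminus\{l\}\}$$

are disjoint. These are nonempty subsets of $\{0,1\}$, so they are disjoint exactly when one is $\{1\}$ and the other is $\{0\}$. $\square$

### 4.1 Unique Mapping

This subsection is not needed for the main theorem. Fix $j\in V(H)$. Piva and de Souza strengthen (1) to

$$y(T)\le 1,\qquad T=(V(G)\times\{j\})\cup(D\times C)\cup(U\times I),\tag{4}$$

where:

- $C$ is a maximal clique and $I$ is a maximal IS of $H$, both containing $j$;
- $D$ is the set of isolated vertices of $G$;
- $U$ is the set of universal vertices of $G$, that is, those complete to $V(G)$.

Write $N(j)$ and $\overline N(j)$ for the neighbors and non-neighbors of $j$ in $V(H)\setminus\{j\}$. The facet conditions are

$$|D|\ne1\quad\text{or}\quad C\setminus\{j\}=N(j),\tag{5}$$

$$|U|\ne1\quad\text{or}\quad I\setminus\{j\}=\overline N(j).\tag{6}$$

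**Proposition 3** (Piva and de Souza) *Inequality (4) is valid. It defines a facet if and only if (5) and (6) hold.*

*Proof* By Proposition 1 it suffices to compute $T^\perp$. If $G$ has one vertex, then $|D|=|U|=1$ and $T^\perp=W$. In this case $T=W$ means $C\cup I=V(H)$, which is equivalent to (5) and (6).

Otherwise one of $D$ and $U$ is empty. Complementing both graphs preserves compatibility and exchanges $(D,C)$ with $(U,I)$, so assume $U=\emptyset$. Then (6) holds.

Every pair $(k,j)$ lies in $T^\perp$, because the vertices of $D$ are isolated and $j$ is complete to $C$. For $l\ne j$, Proposition 2 shows that $(k,l)\in(V(G)\times\{j\})^\perp$ exactly when $k\in D$ and $l\in N(j)$. Such a pair conflicts with all of $D\times C$ exactly when $D=\{k\}$ or $l$ is complete to $C$. By maximality, the latter means $l\in C$.

Therefore $T^\perp=T$ if $|D|\ne1$, and $T^\perp=T\cup(D\times N(j))$ if $|D|=1$. So $T\subseteq T^\perp$, with equality exactly under (5). $\square$

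### 4.2 Edge Mapping

Start with $G_0=G$ and $H_0=H$. As long as both $G_h$ and $H_h$ have vertices, proceed as follows:

- choose any maximal clique $C_h$ of $G_h$ and any maximal IS $I_h$ of $H_h$;
- let $G_{h+1}$ be induced by the vertices of $G_h-C_h$ that are anticomplete to $C_h$;
- let $H_{h+1}$ be induced by the vertices of $H_h-I_h$ that are complete to $I_h$.

Let $m$ be the first index at which one of the two graphs has no vertices. The sets $W_h=V(G_h)\times V(H_h)$ then satisfy

$$W=W_0\supseteq W_1\supseteq\dots\supseteq W_m=\emptyset .$$

The *SeqClique-SeqIS inequality* is

$$y(S)\le1,\qquad S=\bigcup_{h=0}^{m-1}C_h\times I_h.\tag{7}$$

This is inequality (11) of (Piva and de Souza, 2012), with $m$ the length of the shorter of their two sequences. Their formula for the vertices $L(H_h)$ discarded along with $I_h$ has an edge where its verbal explanation and their proofs have a non-edge. The construction above follows the explanation and the proofs.

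For example, let $G$ be the path $u_1u_2u_3u_4u_5$ and let $H$ be the cycle $v_1v_2v_3v_4$. One choice gives $m=2$ and

$$S=(\{u_1,u_2\}\times\{v_1,v_3\})\cup(\{u_4,u_5\}\times\{v_2,v_4\}).$$

**Proposition 4** (Piva and de Souza) *The set $S$ satisfies $S\subseteq S^\perp$. Hence (7) is valid.*

*Proof* Take two members of $S$ that share no coordinate. If they lie in the same product $C_h\times I_h$, they match an edge of $G$ with a non-edge of $H$. If they lie in different products, then by construction they match a non-edge with an edge. Either way they conflict. $\square$

The main theorem assumes that

$$|C_h|\ge2\quad\text{and}\quad|I_h|\ge2\qquad\text{for all }h<m.\tag{8}$$

**Proposition 5** (Main theorem of Piva and de Souza) *If (8) holds, then (7) defines a facet of $\operatorname{conv}(P)$.*

*Proof* By Propositions 1 and 4, it suffices to show that every $(k,l)\in S^\perp$ belongs to $S$. Let $h<m$ be the index with $(k,l)\in W_h\setminus W_{h+1}$. By (8), both $C_h\setminus\{k\}$ and $I_h\setminus\{l\}$ are nonempty, so Proposition 2 applies to $C_h\times I_h$.

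In alternative (b), $k$ has a non-neighbor in the clique $C_h$ and $l$ has a neighbor in the IS $I_h$, so $k\notin C_h$ and $l\notin I_h$. But then (b) says precisely that $(k,l)\in W_{h+1}$, contrary to the choice of $h$.

Hence (a) holds: $C_h\cup\{k\}$ is a clique of $G_h$ and $I_h\cup\{l\}$ is an IS of $H_h$. By maximality, $(k,l)\in C_h\times I_h\subseteq S$. $\square$

This completes the proof of the main theorem. It used (8) only to ensure that $C_h\ne\{k\}$ and $I_h\ne\{l\}$. Examining these two exceptions gives an exact criterion. Put

$$C_{>h}=\bigcup_{h<g<m}C_g,\qquad I_{>h}=\bigcup_{h<g<m}I_g,$$

and consider the conditions

$$|C_h|=1\ \Longrightarrow\ \text{no vertex of }H_h-I_h\text{ is complete to }I_{>h},\tag{9}$$

$$|I_h|=1\ \Longrightarrow\ \text{no vertex of }G_h-C_h\text{ is anticomplete to }C_{>h}.\tag{10}$$

Every vertex is both complete and anticomplete to the empty set, which fixes the meaning of these conditions for $h=m-1$.

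**Proposition 6** *Without any assumption on the sizes of the sets $C_h$ and $I_h$, inequality (7) defines a facet if and only if (9) and (10) hold for all $h<m$.*

*Proof* Suppose $C_h=\{k\}$ and $l\in V(H_h)\setminus I_h$. The pair $(k,l)$ is outside $S$, since the cliques are disjoint. It conflicts with all of $C_g\times I_g$ for $g<h$ by construction, and for $g=h$ because the first coordinate is shared. For $g>h$, the vertex $k$ lies outside $C_g$ and is anticomplete to it. So $(k,l)$ conflicts with all of $C_g\times I_g$ exactly when $l$ is complete to $I_g$.

Thus (9) says exactly that no such pair lies in $S^\perp$. Replacing $(G,H)$ by the complements $(\overline H,\overline G)$ and swapping coordinates preserves compatibility and exchanges the two sequences. Hence (10) says the same of the pairs $(k,l)$ with $I_h=\{l\}$ and $k\in V(G_h)\setminus C_h$.

($\Rightarrow$) If either condition fails, then $S^\perp\ne S$. By Propositions 1 and 4, (7) does not define a facet.

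($\Leftarrow$) Let $(k,l)\in S^\perp$ and choose $h$ with $(k,l)\in W_h\setminus W_{h+1}$. If $C_h=\{k\}$, then (9) forces $l\in I_h$. If $I_h=\{l\}$, then (10) forces $k\in C_h$. Otherwise the proof of Proposition 5 applies unchanged. In each case $(k,l)\in S$, so (7) defines a facet. $\square$

In particular, (8) is not necessary. Let $G$ consist of an isolated vertex $u_1$ and an edge $u_2u_3$, and let $H$ be the cycle $v_1v_2v_3v_4$. The choice $C_0=\{u_1\}$, $I_0=\{v_1,v_3\}$, $C_1=\{u_2,u_3\}$, $I_1=\{v_2,v_4\}$ violates (8) but satisfies (9) and (10), so it gives a facet.

## 5 The Maximum Clique Problem

The *association graph* has vertex set $W$ and joins compatible pairs (Levi, 1973; Barrow and Burstall, 1976). Its cliques are the feasible **MCIS** solutions, and $S=S^\perp$ says that $S$ is a maximal IS of this graph. Piva and de Souza (2012, Section 5) recall the facet criterion for maximal ISs and observe that the supports of their inequalities are ISs.

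Combining those remarks would remove the coefficient calculations from their proof, but it would leave the case analysis. Their cases (2)–(7) amount to verifying maximality through nine separate constructions of a compatible pair. The simplification here concerns that verification. Choosing the last step $h$ at which both vertices survive avoids locating them separately in the two sequences, and one application of Proposition 2 then replaces all nine constructions.

A complete/anticomplete alternative similar to Proposition 2 occurs in (Dravec and Peterin, 2026, Theorem 2), which describes the ISs of the modular product as unions of products. Their graph differs from the association graph because it also joins some pairs that share a coordinate, and each of their products has a side of size one. Their result is not used here.

## 6 Conclusions

When all the chosen sets have at least two vertices, the facet property of (7) has a short explanation. A pair of $W_h$ that conflicts with all of $C_h\times I_h$ either belongs to that product or survives to the next step, and no pair survives every step. Sets of size one create only the obstructions described by (9) and (10). The further lifted inequalities that Piva and de Souza state for such sets, with proofs deferred to their companion report, are not treated in this note.
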